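\documentclass[12pt]{article}
\usepackage{algorithmic,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\nul}{null}

\title{Erasure Quantization and Duality Beyond Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a decoder circuit with a given wiring can reach vanishing average distortion in binary erasure quantization (BEQ). The gates may be arbitrary Boolean functions and the encoder is unrestricted. The wiring may be replaced by any finite cover, which preserves the rate, depth, degrees, and number of gates per sample. The criterion is the vanishing of an explicit function of the wiring, and whenever it is met, XOR gates and a linear-time iterative encoder suffice. The same function governs the reversed circuit as a syndrome former for the binary erasure channel (BEC). Thus, up to covers, the BEQ/BEC duality extends to nonlinear circuits. It does not extend to nonlinear algorithms on a fixed graph. For every $\delta>0$ we give sparse linear codes, with degrees depending on $\delta$, which a local algorithm brings within $\delta$ of the minimum rate and of zero distortion. Yet a decoder for the dual that reads boundedly many syndrome bits per decision recovers at most $\delta n$ erased bits, whatever the erasure pattern.
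\end{abstract}

\section{Introduction}

Martinian and Yedidia \cite{MY} showed that an iterative decoder for a linear code on the BEC becomes, when dualized, an iterative quantizer for the BEQ. They thereby reached the rate-distortion limit with sparse linear codes. Their work suggests two further questions. If we fix the complexity of the reconstruction map, how much do we lose by insisting on linear codes and iterative encoding? And does the duality survive without linearity?

Existing results address parts of the first question. Lower bounds on parity-check density \cite{Gallager,SU,WS} apply to individual linear codes, but in general do not meet the known constructions. Sharp bounds and exact formulas are available for random or locally tree-like graphs \cite{Montanari,MMU,Lelarge}, where the rank is closely tied to the matching number \cite{Dietz,Lelarge}. Spatial coupling makes the resulting thresholds attainable by iterative algorithms \cite{KRU,Yedla,Walzer}. These results leave open whether a nonlinear circuit, or one with carefully arranged short cycles, could do better. As for the second question, the extensions of the duality in \cite{Renes,JNZ} keep linear codes and pass to quantum decoders. In neighboring problems, duality is known to fail without linearity \cite{DZ,Kaced}.

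We answer both questions for independent erasures in the limit of vanishing average distortion. Section~\ref{sec:model} sets up the model. Section~\ref{sec:codes} proves a coding theorem for every wiring diagram: one quantity bounds all circuits on all covers of the wiring, and controls the distortion of XOR gates with an iterative encoder. Consequently, under any limits on gates per sample, depth, fan-in and fan-out, nonlinear gates and exhaustive encoding gain nothing, provided the block length is unrestricted. The same quantity governs the dual channel problem. We then show that on a fixed graph a nonlinear local quantizer need not have a dual decoder. Section~\ref{sec:end} discusses the limits of these results. All proofs are in Appendix~\ref{app}.

\section{Quantization and Circuit Model}
\label{sec:model}

Entropies are in bits and $h$ is the binary entropy function. Throughout, $S$ is a random subset of the $n$ positions that contains each one independently with probability $p$.

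\subsection{The Two Erasure Problems}

In the BEQ with erasure probability $e=1-p$, the source has independent uniform bits on $S$ and erasures elsewhere. An encoder maps the source to $m$ bits, and a decoder maps these to a word of $n$ bits. The rate is $m/n$. The distortion $D$ is the expected number of mismatches on $S$, divided by $n$. The smallest rate at which $D$ can tend to zero is $p$.

We use the BEC with erasure probability $p$ in syndrome form. A word $u\in\F^n$ is uniform, and the receiver sees the bits outside $S$ together with an $m$-bit syndrome $\varphi(u)$. The \emph{equivocation} is $\frac1n H(u\mid S,u_{S^c},\varphi(u))$. For linear $\varphi$ this is ordinary transmission with a random coset of a linear code.

\subsection{Wirings and Covers}

A \emph{wiring} $W$ is a finite directed acyclic multigraph. Its nodes are $m$ inputs, which have no incoming wires, some gates, and $n\ge1$ outputs, which have no outgoing wires. A \emph{circuit} on $W$ assigns to each gate and output an arbitrary Boolean function of the bits on its incoming wires. The \emph{XOR circuit} assigns the modulo 2 sum everywhere.

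A \emph{cover} of $W$ is obtained by taking $M$ copies of every node and replacing every wire by a perfect matching between the copies of its ends. It has the same rate, depth, fan-ins and fan-outs as $W$, and the same numbers of gates and wires per output.

\section{Circuits For Erasure Quantization}
\label{sec:codes}

\subsection{What a Wiring Cannot Do}

We associate a bipartite graph with $W$. It has a \emph{variable} for each input and each gate, and a \emph{check} for each gate and each output. A wire from $v$ to $a$ gives an edge between variable $v$ and check $a$. One more edge joins the check and the variable of each gate. Let $E$ be the edge set, and let $\partial a$ and $\partial v$ be the edges at $a$ and $v$. Put $p_a=1$ for gates and $p_a=p$ for outputs.

For $x,y\in[0,1]^E$ and an edge $f$ joining $a$ and $v$, define
\[
\hat x_f(y)=p_a\prod_{g\in\partial a\setminus f}y_g,
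\qquad
\hat y_f(x)=1-\prod_{g\in\partial v\setminus f}(1-x_g).
\]
A \emph{fixed point} is a pair with $x=\hat x(y)$ and $y=\hat y(x)$. By monotonicity and continuity, the fixed points form a nonempty compact set. Let
\begin{equation}
\label{eq:B}
B_p(x,y)=\sum_a p_a\prod_{f\in\partial a}y_f
+\sum_v\Big[\prod_{f\in\partial v}(1-x_f)-1\Big]
+\sum_f x_f(1-y_f)
\end{equation}
and
\[
\Phi(W,p)=\frac1n\max\{B_p(x,y):(x,y)\text{ is a fixed point}\}.
\]
These are the density evolution equations and the trial entropy of \cite{MMU,Yedla}, written with one coordinate per edge. They are usually justified by the absence of short cycles. Our first theorem shows that they constrain every finite circuit, including nonlinear ones.

\begin{theorem}
\label{th:converse}
Suppose the decoder of a quantizer for the BEQ with erasure probability $1-p$ is a circuit with arbitrary gates on $W$ or on a cover of $W$. Then for every encoder the distortion satisfies $h(D)\ge\Phi(W,p)$.
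\end{theorem}

The proof first bounds the number of words that the circuit can produce on $S$ by a cut, in the tradition of \cite{Valiant}. It then expresses the best cut as a binary rank on a large cover, using the determinant of Edmonds \cite{Edmonds}. The main step removes edges one at a time, and uses Harris's inequality \cite{Harris} to show that the correlations caused by cycles have the right sign. The way parameters are chosen resembles adaptive interpolation \cite{BM}. The conclusion is analogous to Ruozzi's Bethe bound for log-supermodular partition functions \cite{Ruozzi}.

\subsection{Dual Circuits}

Reversing every wire of $W$ gives a wiring $W^\perp$ with $n$ inputs and $m$ outputs. The XOR circuits on $W$ and $W^\perp$ compute transposed linear maps, so one generates a code and the other forms the syndrome of its dual \cite{Forney}. Nonlinear gates have no transpose, but they obey the same bound on both sides.

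\begin{theorem}
\label{th:dual}
Suppose the syndrome is computed by a circuit with arbitrary gates on $W^\perp$ or on a cover of $W^\perp$. Then the equivocation on the BEC with erasure probability $p$ is at least $\Phi(W,p)$.
\end{theorem}

\subsection{Iterative Algorithms Meet the Bound}

Table~\ref{tab:alg} gives a quantizer for XOR circuits. It is the reservation algorithm of \cite{MY} with one change. Instead of failing, it gives up one source sample, chosen according to a fixed order, and continues. This is the counterpart of a guess in the Maxwell decoder \cite{MMU}. A gate check is satisfied when its variables sum to zero, and an output check when they sum to the source bit.

\begin{table}[htb]
\caption{Iterative quantization with a fixed order on the outputs.}
\label{tab:alg}
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\textsc{Ordered-Quantize}
\begin{algorithmic}[1]
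\STATE Let $U$ consist of all gate checks and the output checks in $S$
\WHILE{$U$ is not empty}
\IF{some variable has exactly one edge into $U$}
\STATE Reserve it for that check, and remove the check from $U$
\ELSE
\STATE Give up the first output in $U$, and remove it from $U$
\ENDIF
\ENDWHILE
\STATE Set the unreserved variables to zero
\STATE In reverse order of reservation, set each reserved variable to satisfy its check
\STATE \textbf{return} the input variables
\end{algorithmic}
\end{minipage}}
\end{center}
\end{table}

\begin{theorem}
\label{th:quant}
For every $W$, $p$ and $\eta>0$ there are a cover of $W$ and an order on its outputs for which \textsc{Ordered-Quantize} gives up an expected fraction at most $\Phi(W,p)+\eta$ of the outputs. The XOR circuit matches all other unerased samples, so $D\le(\Phi(W,p)+\eta)/2$. The running time is linear in the number of nodes and wires, with an absolute constant.
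\end{theorem}

\begin{theorem}
\label{th:dec}
For every $W$, $p'<p$ and $\eta>0$ there are a cover of $W^\perp$ and a fixed set containing at most a fraction $\eta$ of its inputs with the following property. If these bits are supplied along with the syndrome of the XOR circuit, then iterative decoding on the BEC with erasure probability $p'$ leaves an expected fraction at most $\Phi(W,p)/(p-p')+\eta$ of the bits erased.
\end{theorem}

The covers are spatially coupled \cite{KRU}, and their analysis adapts the potential method of \cite{Yedla}. Together, the four theorems give our main conclusion.

\begin{corollary}
\label{cor:main}
Let $\mathcal W$ be a class of wirings closed under covers. For example, $\mathcal W$ may be defined by any bounds on rate, depth, fan-in, fan-out, and gates and wires per output. The following are equivalent.
\begin{enumerate}
\item[(a)] $\inf_{W\in\mathcal W}\Phi(W,p)=0$.
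\item[(b)] Arbitrary circuits on wirings in $\mathcal W$, with arbitrary encoders, reach arbitrarily small distortion for the BEQ with erasure probability $1-p$.
\item[(c)] XOR circuits on wirings in $\mathcal W$ do so with \textsc{Ordered-Quantize}.
\item[(d)] Arbitrary circuits on the reversed wirings reach arbitrarily small equivocation on the BEC with erasure probability $p$.
\item[(e)] XOR circuits on the reversed wirings do so.
\end{enumerate}
\end{corollary}

\subsection{Nonlinear Algorithms Need Not Have Duals}

Corollary~\ref{cor:main} lets us replace the code. One might hope for more: that on a fixed graph, every good local quantizer comes from a good local decoder, as the quantizer of \cite{MY} does. The next theorem shows that there is no such converse uniformly in the degrees.

\begin{theorem}
\label{th:sep}
For every $\Delta$ and $0<\delta<1$ there are constants $\Delta'$ and $n_0$ such that the following holds for every $s$ and all sufficiently large multiples $n$ of $n_0$. Let $G_0$ be a binary $m\times n$ matrix with $m\le n$ and at most $\Delta$ ones in each row and column. Then there is a matrix $G$ with $n$ columns, at most $m+\delta n$ rows, and at most $\Delta'$ ones in each row and column, with two properties.
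\begin{enumerate}
\item[(a)] At most $\Delta'$ rounds of bit flipping, on a graph of degree at most $\Delta'$, convert any message $w$ into a message $w'$ such that $w'G$ and $wG_0$ differ in at most $\delta n$ positions.
\item[(b)] For every set $S$ of positions, there are at most $\delta n$ indices $i\in S$ such that some sum of at most $s$ rows of $G$, restricted to $S$, is the unit vector at $i$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:sep}
For every $0<p<1$ and $\delta>0$ there is a sequence of generator matrices of growing length $n$, with rate at most $p+\delta$ and degrees bounded in terms of $p$ and $\delta$, with the following properties.
\begin{enumerate}
\item[(a)] A quantizer in which each message bit depends on boundedly many samples, and each sample affects boundedly many message bits, has distortion at most $\delta$.
\item[(b)] Fix $s$, let $n$ be large, and use the matrix as a parity-check matrix. Whatever the erasure pattern, for all but $\delta n$ of the erased bits, reading all unerased bits and any $s$ syndrome bits gives no information about that bit.
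\item[(c)] Fix $s$ and let $n$ be large. A quantizer that is linear for each erasure pattern, with each source bit affecting at most $s$ message bits, has distortion at least $(p-\delta)/2$.
\end{enumerate}
\end{corollary}

The construction rests on one asymmetry. A generator of weight five helps a quantizer as soon as it covers three mismatches, whereas a parity check of weight five helps an erasure decoder only when four of its bits are known. A related gap between spanning arguments and true dimension appears for locally correctable codes \cite{spanoids}, and weight reduction within cosets is used to bound dimension in \cite{IS,AG}. We amplify the asymmetry through a small layer of hidden bits.

\section{Concluding Remarks}
\label{sec:end}

For erasure quantization with vanishing distortion, linear codes with iterative encoding are optimal at every level of decoder circuit complexity. They are not merely a convenient way to approach the Shannon limit. The duality with erasure correction holds for wirings, whatever the gates, but not for nonlinear algorithms on a fixed graph.

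Several restrictions should be kept in mind. We give no bound on the size of the covers, and we obtain vanishing rather than exactly zero distortion. The proof of Theorem~\ref{th:converse} uses the monotonicity of erasures, and we have not obtained an analogue for the Hamming source or the binary symmetric channel. In Theorem~\ref{th:sep} the degrees grow as $\delta$ shrinks, and the obstruction can be removed by adding a few further parity checks that reveal the hidden bits. We do not know whether a single family of bounded degree can separate local quantization from local decoding.

\appendix
\section{Proofs}
\label{app}

The function $B=B_p$ in \eqref{eq:B} makes sense for any bipartite multigraph with probabilities $p_a$. It is affine in each coordinate, and
\begin{equation}
\label{eq:grad}
\frac{\partial B}{\partial x_f}=\hat y_f(x)-y_f,
\qquad
\frac{\partial B}{\partial y_f}=\hat x_f(y)-x_f.
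\end{equation}

For a set $U$ of checks, let $N(U)$ be its neighborhood and let $\nu(U)$ be the size of a largest matching of checks in $U$ to variables. The defect form of Hall's theorem states that
\[
\defi(U):=\max_{T\subseteq U}\big(|T|-|N(T)|\big)=|U|-\nu(U).
\]
Write $a(f)$ for the check at edge $f$. Let $\nul(U)$ be the dimension of the space of binary vectors $(u_a)$ that vanish outside $U$ and satisfy $\sum_{f\in\partial v}u_{a(f)}=0$ at every variable $v$. We use Harris's inequality \cite{Harris}: two nondecreasing functions of independent bits have nonnegative covariance.

\begin{lemma}
\label{lem:null}
Take a family of independent random bits and assign one of them to each check, allowing several checks to share a bit. Let $U$ be the set of checks whose bit is $1$, and let $p_a=\Pr[a\in U]$. Then $\E\nul(U)\ge B(x,y)$ at every fixed point $(x,y)$.
\end{lemma}

\begin{proof}
For $F\subseteq E$ we \emph{cut} the edges of $F$ as follows. For each $f\in F$, replace $u_{a(f)}$ in the term belonging to $f$ by a new unknown $u_f$. Then, independently of everything else, impose $u_f=0$ with probability $1-x_f$ and $u_{a(f)}=0$ with probability $1-y_f$. Define
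\[
Z(F;x,y)=\E[\text{dimension of the solution space}]-\sum_{f\in F}x_fy_f.
\]
This depends only on the coordinates in $F$, and $Z(\emptyset;x,y)=\E\nul(U)$.

When $F=E$, check $a$ contributes $p_a\prod_{f\in\partial a}y_f$ to the expected dimension. A variable with $k$ unconstrained incident unknowns contributes $\max(k-1,0)$, whose mean is $\sum_{f\in\partial v}x_f-1+\prod_{f\in\partial v}(1-x_f)$. Hence
\begin{equation}
\label{eq:allcut}
Z(E;x,y)=B(x,y).
\end{equation}

\emph{Cutting one more edge.} Fix $f\notin F$ and put $a=a(f)$. Introduce $u_f$, but impose neither of the two new random constraints. Call the solution space $\Lambda$. Let $I$ and $J$ indicate that $u_a$ and $u_f$, respectively, are not identically zero on $\Lambda$. Leaving $f$ uncut means imposing $u_a=u_f$, while cutting it means imposing the random constraints. The expected losses of dimension, given $\Lambda$, are
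\[
\begin{array}{l|c|c}
 & \text{uncut} & \text{cut}\\ \hline
I=J=0 & 0 & 0\\
I=1,\ J=0 & 1 & 1-y_f\\
I=0,\ J=1 & 1 & 1-x_f\\
I=J=1,\ u_a\not\equiv u_f & 1 & 2-x_f-y_f\\
I=J=1,\ u_a\equiv u_f & 0 & 1-x_fy_f
\end{array}
\]
The fourth row uses the fact that two distinct nonzero functionals over $\F$ are independent. In every row, the cut loss minus the uncut loss, plus $x_fy_f$, is at least $(I-x_f)(J-y_f)$.

Both $I$ and $J$ can only increase when $U$ grows or a random constraint is omitted. Harris's inequality therefore gives
\begin{equation}
\label{eq:cut}
Z(F;x,y)-Z(F\cup\{f\};x,y)\ge(\E I-x_f)(\E J-y_f).
\end{equation}
Here $\E I$ depends only on the coordinates in $F$. The right side vanishes if we choose $x_f=\E I$.

\emph{Induction.} Call $(x,y)$ \emph{$F$-stationary} if both fixed point equations hold at every edge outside $F$. We show by downward induction on $|F|$ that $Z(F;x,y)\ge B(x,y)$ for such pairs. The case $F=E$ is \eqref{eq:allcut}.

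Otherwise choose $f\notin F$ and change $x_f$ to $\E I$. By \eqref{eq:grad} this does not change $B$. Suppose first that $x_f$ has not decreased. Then $x_g\le\hat x_g(y)$ and $y_g\le\hat y_g(x)$ for all $g\notin F\cup\{f\}$. Cycle through these coordinates, replacing them one at a time by $\hat x_g(y)$ or $\hat y_g(x)$. The inequalities persist by monotonicity. Thus no coordinate decreases, and by \eqref{eq:grad} neither does $B$. If $x_f$ has decreased, the inequalities and the moves are both reversed, and again $B$ does not decrease.

In either case the limit $(x',y')$ is $(F\cup\{f\})$-stationary, agrees with $(x,y)$ on $F$, and has $x'_f=\E I$. By \eqref{eq:cut} and the induction hypothesis,
\[
Z(F;x,y)\ge Z(F\cup\{f\};x',y')\ge B(x',y')\ge B(x,y).
\]
The case $F=\emptyset$ is the lemma.
\end{proof}

\begin{lemma}
\label{lem:def}
If $U$ contains each check $a$ independently with probability $p_a$, then $\E\defi(U)\ge B(x,y)$ at every fixed point.
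\end{lemma}

\begin{proof}
Cover the graph with copies indexed by $\mathbb Z_Q^E$, letting edge $f$ add $1$ to coordinate $f$. There are $M=Q^{|E|}$ copies. Let $\widetilde U$ consist of all copies of the checks in $U$. Copying $(x,y)$ to the cover gives a fixed point of value $MB(x,y)$. Since Lemma~\ref{lem:null} permits shared bits, $\E\nul(\widetilde U)\ge MB(x,y)$.

The equations on the cover are given by a matrix over the ring
\[
\mathcal R=\F[t_f:f\in E]\big/(t_f^Q-1:f\in E),
\]
whose $(a,v)$ entry is the sum of $t_f$ over the edges joining $a$ and $v$. A largest matching selects a $\nu\times\nu$ submatrix, where $\nu=\nu(U)$. Its determinant $P$ is a nonzero multilinear polynomial, because different matchings give different monomials.

By the adjugate identity, the image of this submatrix contains $(P\mathcal R)^\nu$. Multiplication by $P$ is injective on polynomials of degree at most $Q-2$ in each variable, since the products need no reduction. The binary rank is therefore at least $\nu(Q-1)^{|E|}$, and
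\[
\nul(\widetilde U)/M\le |U|-\nu(U)(1-1/Q)^{|E|}.
\]
Take expectations and let $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Fixed points of $W$ give fixed points of any cover with the same value per output. It is thus enough to treat $W$ itself. Let $U$ consist of the gate checks and $S$. Choose $T\subseteq U$ attaining $\defi(U)$, and split it into gates $T_g$ and outputs $T_o$.

The set $N(T)$ contains the variables of the gates in $T_g$ and every node that feeds a node of $T$. Evaluating in topological order, the values on $N(T)\setminus T_g$ determine those on $T$. So the number of words that the circuit can produce on $S$ is at most
\[
2^{|N(T)|-|T_g|}\,2^{|S|-|T_o|}=2^{|S|-\defi(U)}.
\]

Given $S$, the source is determined by the reconstruction on $S$ and the vector of mismatches. The latter has entropy at most $nh(D)$. Therefore
\[
\E|S|\le\E\big[|S|-\defi(U)\big]+nh(D),
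\]
and Lemma~\ref{lem:def} gives $nh(D)\ge\E\defi(U)\ge n\Phi(W,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Again it suffices to treat $W^\perp$. Take $T$ as above. In $W^\perp$ the set $T_o$ consists of erased inputs, and $N(T)$ contains every node fed by a node of $T$.

Suppose we know the inputs outside $T_o$ and the values on $N(T)\setminus T_g$. Every other node outside $T$ is fed only by nodes outside $T$, so we can evaluate all nodes outside $T$. These include the syndrome bits. Hence, once the inputs outside $T_o$ are fixed, the syndrome takes at most $2^{|N(T)|-|T_g|}$ values. The conditional entropy of the inputs in $T_o$ is then at least
\[
|T_o|-|N(T)|+|T_g|=\defi(U).
\]
Conditioning on fewer inputs cannot reduce it. Averaging over $S$ and applying Lemma~\ref{lem:def} completes the proof.
\end{proof}

For sequences $x(t),y(t)\in[0,1]^E$ indexed by $t\in\mathbb Z$ and a window width $w$, put
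\[
\bar x(t)=\frac1w\sum_{j=0}^{w-1}x(t-j),
\qquad
\bar y(t)=\frac1w\sum_{j=0}^{w-1}y(t+j).
\]

\begin{lemma}
\label{lem:kink}
Suppose $x(t)$ and $y(t)$ are nondecreasing in $t$ and satisfy $x(t)\le\hat x(\bar y(t))$ and $y(t)\le\hat y(\bar x(t))$ for all $t$. Then, with $C=|E|^2/2$,
\[
B(x(+\infty),y(+\infty))\ge B(x(-\infty),y(-\infty))-C/w.
\]
\end{lemma}

\begin{proof}
Write $B(x,y)=B_{\rm c}(y)+B_{\rm v}(x)-x\cdot y$, where $\nabla B_{\rm c}=\hat x$ and $\nabla B_{\rm v}=\hat y$. All second derivatives of $B_{\rm c}$ and $B_{\rm v}$ lie in $[0,1]$. With $d(t)=(x(t)-x(t-w))/w\ge0$, Taylor's theorem gives
\begin{align*}
B_{\rm c}(\bar y(t+1))-B_{\rm c}(\bar y(t))&\ge x(t)\cdot\big(y(t+w)-y(t)\big)/w,\\
B_{\rm v}(\bar x(t))-B_{\rm v}(\bar x(t-1))&\ge y(t)\cdot d(t)-\tfrac12\|d(t)\|_1^2.
\end{align*}
The two inner products add up to $[x(t)\cdot y(t+w)-x(t-w)\cdot y(t)]/w$. Summed over $t$, this telescopes to the change in $x\cdot y$ from $-\infty$ to $+\infty$. Finally, $\|d(t)\|_1\le|E|/w$ and $\sum_t\|d(t)\|_1\le|E|$, which bounds the total error by $C/w$.
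\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quant}]
\emph{Correctness.} Call a set of checks a \emph{stopping set} if no variable has exactly one edge into it. If a stopping set contains a gate, then considering that gate's variable shows that it contains a node fed by the gate. It therefore contains an output downstream of the gate. In particular, step~6 always has an output to give up.

A reserved variable has no edge to a check removed later. So step~10 never disturbs a check that it has already satisfied. All gate checks are satisfied, and hence the variables agree with the values computed by the circuit. The source bits that are given up are never read, so each is mismatched with probability $1/2$. A counter at each variable, a queue of variables with count one, and a pointer into the order give linear running time.

\emph{A recursion on the half-line.} Give the outputs probability $q\in[0,1]$ in place of $p$. Start from $x_f^0(t)=p_{a(f)}\mathbf 1_{t\ge1}$ and iterate
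\begin{equation}
\label{eq:de}
y^\ell(t)=\hat y(\bar x^\ell(t)),
\qquad
x^{\ell+1}(t)=\mathbf 1_{t\ge1}\,\hat x(\bar y^\ell(t)).
\end{equation}
The iterates are nonincreasing in $\ell$ and nondecreasing in $t$ and $q$. Let $z_q(t)$ be the limiting pair. It vanishes for $t\le0$, and as $t\to\infty$ it tends to a fixed point $z_q=(X^q,Y^q)$. Define
\[
\Theta(q)=\sum_{\text{outputs }a}\ \prod_{f\in\partial a}Y_f^q\ \le n.
\]

Lemma~\ref{lem:kink} applied to $z_q(t)$ gives
\begin{equation}
\label{eq:start}
B_q(z_q)\ge B_q(0,0)-C/w\ge-C/w.
\end{equation}
For $q<q'$, the coordinatewise maximum of $z_{q'}(t)$ and the constant $z_q$ also satisfies the hypotheses of the lemma at parameter $q'$. Its two limits are $z_q$ and $z_{q'}$. Thus
\begin{equation}
\label{eq:step}
B_{q'}(z_{q'})\ge B_{q'}(z_q)-C/w
=B_q(z_q)+(q'-q)\Theta(q)-C/w.
\end{equation}
Put $q_i=ip/J$ for $0\le i\le J$. Summing \eqref{eq:step} and using \eqref{eq:start} and $B_p(z_p)\le n\Phi(W,p)$, we obtain
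\begin{equation}
\label{eq:area}
\frac pJ\sum_{i=1}^J\Theta(q_i)\le n\Phi(W,p)+\frac nJ+\frac{(J+1)C}{w}.
\end{equation}

\emph{The cover.} Place $K$ copies of each check and variable at every location $t\in\mathbb Z_L$, where $w$ divides $K$. For each edge, joining $a$ and $v$ say, split the copies of $a$ at each location at random into $w$ equal groups. Do the same for $v$. For $0\le j<w$, match group $j$ of $a$ at $t$ at random to group $j$ of $v$ at $t+j$. All choices are independent. Identifying each gate check with the gate variable to which its own edge leads yields a cover of $W$.

Let $H$ be the length of a longest directed path in $W$. Call the outputs within distance $(H+1)w$ of location $0$ the \emph{seed}. They form a fraction at most $(2(H+1)w+1)/L$ of the outputs. Give each output an independent uniform label in $[0,1]$. Order the seed first, and the other outputs by decreasing label.

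Any output downstream of a gate lies within distance $Hw$ of that gate's check. So a stopping set with no seed output contains no check at the locations $-w+1,\dots,0$.

\emph{Counting the outputs given up.} Suppose an output outside the seed, with label in $((i-1)/J,i/J]$, is given up. At that moment $U$ is a stopping set containing it. Every check in $U$ lies at one of the locations $1,\dots,L-w$, and is either a gate or an output in $S$ with label at most $i/J$. Call all such checks \emph{live}. An output at these locations is live with probability $q_i$.

Now pass binary messages on the cover. Initially a check sends $1$ if it is live and $0$ otherwise. A variable sends the OR of its other incoming messages. A live check sends the AND of its other incoming messages, and any other check sends $0$. By induction, all messages into and out of a stopping set of live checks equal $1$.

Fix $\ell$ and $L$, and let $K\to\infty$. Exploring a neighborhood of bounded radius makes boundedly many draws from sets of size at least $K/w$. With probability tending to one the neighborhood is a tree, and its offsets $j$ are asymptotically independent and uniform. The message probabilities therefore follow \eqref{eq:de} with the checks confined to $1\le t\le L-w$. By monotonicity they are bounded by \eqref{eq:de} itself, with $q=q_i$.

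Hence a copy of output $a$ at location $t$, outside the seed, has a label in the $i$th interval and is given up with probability at most
\[
\frac pJ\prod_{f\in\partial a}\bar y_f^\ell(t)+o(1).
\]
As $\ell\to\infty$, the product tends to a limit at most $\prod_{f\in\partial a}Y_f^{q_i}$. Sum over $i$ and $a$ and apply \eqref{eq:area}. Choosing $J$, $w$, $L$, $\ell$ and $K$ large, in that order, makes the expected fraction given up at most $\Phi(W,p)+\eta$. Some fixed cover and labels do at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
Reverse the cover just constructed, and supply the seed bits. The checks now stand for unknown bits, and the variables for parity equations. Iterative decoding repeatedly solves an equation with one unknown, so the bits left unknown form a stopping set with no seed bit. By the preceding argument, the expected fraction of inputs left erased is at most $\Theta(p')/n+o(1)$. Equations \eqref{eq:start} and \eqref{eq:step} give
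\[
(p-p')\Theta(p')\le n\Phi(W,p)+2C/w.
\]
Choose $w$, $L$, $\ell$ and $K$ large, in that order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{th:quant} gives (a)$\Rightarrow$(c). The implications (c)$\Rightarrow$(b) and (e)$\Rightarrow$(d) are trivial. Theorems~\ref{th:converse} and~\ref{th:dual} give (b)$\Rightarrow$(a) and (d)$\Rightarrow$(a).

For (a)$\Rightarrow$(e), let $G$ be the generator matrix from Theorem~\ref{th:quant}, and let $G_S$ denote its columns in $S$. The columns that are not given up are independent, since any values on them can be matched. The conditional entropy of the dual problem given $S$ is $|S|-\operatorname{rank}G_S$, which is therefore at most the number of outputs given up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
\emph{Construction.} Let $\kappa$ be an integer that is large in terms of $\Delta$ and $\delta$. Put
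\[
\lambda=\kappa^{-10},\quad \rho=\kappa^{-11},\quad
k=\kappa^{24},\quad K=\kappa^{30},\quad
r=\lceil13/(\delta\lambda)\rceil,\quad b=rK.
\]
There will be $N=n/K$ \emph{hidden bits}. Put $j=\lambda N$, and choose $n_0$ so that $j/2$, $\rho N/10$, $N/30$ and $n/b$ are integers. We use independent, uniformly random partitions to form three incidence matrices.
\begin{itemize}
\item Take $k$ partitions of the hidden bits into $5$-sets. These sets are the rows of $R$.
\item Take $6K$ partitions of the hidden bits into $6$-sets. The first $m$ of these $n$ sets are the rows of $P$.
\item Take $r$ partitions of the $n$ positions into $b$-sets. These $N$ sets, one for each hidden bit, are the rows of $A$. We call their elements the positions of that hidden bit.
\end{itemize}
Call the $5$-sets and $6$-sets \emph{blocks}, and define
\[
G=\begin{pmatrix}G_0+PA\\ RA\end{pmatrix}.
\]
Its degrees are bounded in terms of $\Delta$ and $\delta$. It has $kN/5\le\delta n$ rows more than $G_0$.

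With probability tending to one as $n\to\infty$, the following four properties hold.

(P1) \emph{Every set $Z$ of $\rho N$ hidden bits contains three members of some $5$-set.} In one partition, repeatedly reveal the block of an element of $Z$ not yet covered. During the first $\rho N/10$ steps, at least half of $Z$ is uncovered. So each new block contains two more elements of $Z$ with conditional probability at least $\rho^2/5$. All $k$ partitions fail with probability at most $\exp(-k\rho^3N/50)=\exp(-\kappa^2\rho N/50)$. There are at most $(3\kappa^{11})^{\rho N}$ choices of $Z$.

(P2) \emph{No set of at most $3j$ hidden bits contains $2j$ blocks.} For a fixed set of size $3j$, specified blocks of total size $\tau$ all lie in it with probability at most $(3\lambda)^\tau$. Put
\[
\mu=(kN/5)(3\lambda)^5+n(3\lambda)^6=O(\kappa^{-26})N.
\]
The failure probability is at most
\[
\binom N{3j}\frac{\mu^{2j}}{(2j)!}
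\le\big(\kappa^{30}\cdot O(\kappa^{-32})\big)^j,
\]
where the implied constants are absolute.

(P3) \emph{If $|S'|\ge\delta n/2$, then fewer than $j/2$ hidden bits have at most $\Delta+1$ positions in $S'$.} Fix $S'$ and $j/2$ hidden bits, and let $X$ be the total number of their incidences with $S'$. The expectation of a convex function of a sum sampled without replacement is at most its value with replacement \cite{Hoeffding}. Applying this within each partition gives $\E\exp(-X)\le\exp(-0.3\,\delta bj/2)$. As $b$ is large,
\[
\Pr[X\le(\Delta+1)j/2]\le\exp(-\delta bj/8)\le\exp(-13n/8).
\]
There are at most $4^n$ choices of $S'$ and the hidden bits.

(P4) \emph{At most $j/2$ hidden bits lie on short cycles of the incidence graph of blocks and hidden bits, and at most $j/2$ positions lie on short cycles of the incidence graph of $A$.} Here short means of length at most $12s$. There are $O(n^i)$ ways to specify the $i$ elements and $i$ partitions of a cycle of length $2i$, and each occurs with probability $O(n^{-i})$. The expected number of short cycles is thus bounded, and Markov's inequality applies.

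Fix matrices with all four properties.

\emph{Part (a).} Start with $z=wP$. A \emph{sweep} visits the $k$ partitions in turn. In each, it flips all bits of every $5$-set that holds at least three ones of $z$. Each flip lowers the weight of $z$. Among the first $5/\rho+1$ sweeps, one therefore makes fewer than $\rho N/5$ flips.

That sweep touches fewer than $\rho N$ hidden bits. No three of the untouched ones of $z$ share a $5$-set, so by (P1) there are fewer than $\rho N$ of them. The final weight of $z$ is thus below $2\rho N$.

Let $v$ record the parity of the number of flips of each $5$-set, and put $w'=(w,v)$. Then $w'G+wG_0=zA$. Its weight is at most
\[
2\rho Nb=2\rho rn\le\frac{28n}{\delta\kappa}\le\delta n.
\]

\emph{Part (b).} We may assume $|S|>\delta n$. Let $S'$ be $S$ without the positions in (P4), and let $L$ be the set of hidden bits in (P4). Apply the following rules until nothing changes.
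\begin{enumerate}
\item[(i)] If a hidden bit has at most $\Delta+1$ positions in $S'$, put it in $L$ and delete these positions from $S'$.
\item[(ii)] If a block has exactly one member outside $L$, put that member in $L$.
\item[(iii)] If a row of $P$ meets $L$, delete from $S'$ the support of the corresponding row of $G_0$.
\end{enumerate}

As long as $|S'|\ge\delta n/2$, rule (i) has added fewer than $j/2$ hidden bits, by (P3). Each use of (ii) places a new block inside $L$, so (P2) limits it to fewer than $2j$ uses. Hence $|L|<3j$, and
\[
|S\setminus S'|\le j/2+(\Delta+1)N+3j\cdot6K\Delta\le\delta n/4.
\]
A single step deletes at most $\Delta+1$ positions. By induction, these bounds hold throughout.

We claim that no sum of at most $s$ rows of $G$ has weight exactly one on the final set $S'$. This proves (b). We use the fact that a forest with at least one edge has at least $2+\sum(d-2)$ leaves, where the sum is over the degrees $d\ge2$ of its vertices.

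Write the sum of rows as $wG_0+zA$, with $z=wP+vR$. Let $t$ be the number of selected rows of $P$ that avoid $L$. By (iii), $wG_0$ has weight at most $\Delta t$ on $S'$.

The selected blocks and their members outside $L$ form a forest, because $L$ contains the hidden bits on short cycles. By (ii), no block is a leaf of this forest. Since $t$ blocks have degree six, there are at least $t$ leaves. Each is a hidden bit outside $L$ at which $z$ equals $1$.

Let $q$ be the number of ones of $z$ that have a position in $S'$. By (i), each of these has at least $\Delta+2$ positions in $S'$, and they include all ones of $z$ outside $L$. So $t\le q\le6s$. If $q=0$, the sum vanishes on $S'$. Otherwise these $q$ hidden bits and their positions in $S'$ form a forest with at least $2+\Delta q$ leaves. Each leaf is a position at which $zA$ equals $1$. The sum therefore has weight at least $2+\Delta q-\Delta t\ge2$ on $S'$.
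\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Take a fixed linear code of rate at most $\min(p+\delta,1)$ and distortion at most $\delta/2$, which exists by \cite{MY}. Let $G_0$ be a direct sum of copies of it. Apply Theorem~\ref{th:sep} with $\delta/2$, letting $s$ grow sufficiently slowly with $n$. Quantizing each copy separately and then flipping bits proves (a).

For (b), condition on the unerased bits and on the syndrome bits that were read. The erased word is then uniform on an affine space. Its $i$th bit is unbiased unless the unit vector at $i$ lies in the span of the rows that were read, restricted to $S$. Theorem~\ref{th:sep}(b) allows at most $\delta n$ such indices.

For (c), fix $S$ and let the quantizer multiply the unerased bits by a matrix $Q$, whose rows have weight at most $s$. Let $T\subseteq S$ be the set of positions that it always reproduces. For $i\in T$, row $i$ of $QG$ is a sum of at most $s$ rows of $G$ and restricts on $T$ to the unit vector at $i$. Theorem~\ref{th:sep}(b), applied to $T$, gives $|T|\le\delta n$. At every other position of $S$ the mismatch is a nonzero linear function of the source, and so has probability $1/2$.
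\end{proof}

\end{document}
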